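\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\p}{\textsf{P}}
\newcommand{\np}{\textsf{NP}}
\newcommand{\npc}{\textsf{NP}-complete}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\prob}[1]{\textsc{Positive Linear $#1$-Disjoint NAE-$3$-Sat-E$#1$}}

\title{A short proof of the dichotomy for Positive Linear $k$-Disjoint Not-All-Equal~3-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider \textsc{Positive Not-All-Equal~$3$-Sat} on formulas that consist of $k$ pairwise disjoint partitions of the variable set and in which no two clauses have more than one variable in common. Darmann, D\"ocker and Dorn proved that this problem is \npc\ for every fixed $k\geq 4$ and has only yes-instances for $k\leq 3$. We give a short proof of their theorem.

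For $k=4$, we use a single reduction from the problem without these two restrictions. It needs one gadget, built from the addition table of $\Z_3$, and neither padding nor a case analysis. For $k\leq 3$, we apply an argument of Seymour and read truth values off the signs of a solution to a system of linear equations. This also works when clauses share several variables, which confirms a conjecture of Darmann, D\"ocker and Dorn: every $3$-uniform hypergraph that is a union of three perfect matchings is bicolorable.
\end{abstract}

\section{Introduction}

In \textsc{Positive Not-All-Equal~$3$-Sat}, we are given clauses of three unnegated variables each, and we look for a truth assignment under which every clause contains both truth values. In the language of hypergraphs, this is \textsc{Bicolorability} of $3$-uniform hypergraphs. The problem is \npc\ (see Schaefer~\cite{Schaefer}), and it stays so under severe restrictions. Porschen et al.~\cite{Porschen} proved hardness for \emph{linear} formulas, in which no two clauses have more than one variable in common. Darmann and D\"ocker~\cite{DD} added the requirement that every variable appear exactly four times.

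Darmann, D\"ocker and Dorn~\cite{DDD} went on to study linear formulas that are given as a disjoint union of $k$ partitions of the variable set. Their main theorem~\cite[Thm.~3.11]{DDD} says that the problem is \npc\ for every fixed $k\geq4$, whereas for $k\leq3$ all instances are yes-instances. They conjectured that the latter statement holds for $k=3$ without linearity.

An example shows the idea behind our proof. Arrange nine variables in three rows $\{s_0,s_1,s_2\}$, $\{a_0,a_1,a_2\}$ and $\{b_0,b_1,b_2\}$, and take the three partitions
\begin{equation}\label{eq:partitions}
\begin{aligned}
P_1&:=\{\{s_0,a_1,b_1\},\ \{s_1,a_2,b_0\},\ \{s_2,a_0,b_2\}\},\\
P_2&:=\{\{s_0,a_2,b_2\},\ \{s_1,a_0,b_1\},\ \{s_2,a_1,b_0\}\},\\
P_3&:=\{\{s_0,a_0,b_0\},\ \{s_1,a_1,b_2\},\ \{s_2,a_2,b_1\}\}.
\end{aligned}
\end{equation}
If the three rows are added as a fourth partition, the result is the affine plane of order~$3$, which serves as an example of a no-instance in~\cite[Prop.~3.1]{DDD}. We add only the first row. The formula then forces the second row to hold three copies of one truth value and the third row to hold three copies of its negation. Three partitions are already complete, and each of these six variables is still available for one clause of the fourth. This is enough to encode an arbitrary formula in the fourth partition.

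\paragraph{Our contribution.}
We prove the whole dichotomy of~\cite{DDD}, assuming only Schaefer's classical hardness result (Theorem~\ref{thm:schaefer}) and elementary linear algebra.

The hardness proof for $k=4$ in~\cite{DDD} starts from the variant with four appearances per variable, whose hardness requires gadgets of its own~\cite{DD}. It then applies three transformations: an equality gadget with fifteen clauses, a padding construction that completes the partitions, and a second equality gadget with twelve clauses that establishes linearity. Both equality gadgets are verified by case distinctions. We replace this entire chain by one reduction based on the ten clauses of the example.

For $k\leq3$, the proof in~\cite{DDD} relies on a theorem of Henning and Yeo~\cite{HenningYeo}, on a characterization of non-bicolorable configurations by determinants and permanents (see Thomassen~\cite{Thomassen}), and on Voorhoeve's bound for permanents~\cite{Voorhoeve}. We use one short induction instead. It does not need linearity, so it also proves the conjecture mentioned above.

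Several of our ingredients come from earlier work. The gadget is verified by a cyclic chain of implications of the kind used in~\cite{DD} and~\cite[Prop.~3.1]{DDD}. Linking the appearances of a variable in a cycle is a standard device (see Tovey~\cite{Tovey} and, in the present setting,~\cite{DD}), and a complemented copy of the input clauses is also used in~\cite[Thm.~4.2]{DDD}. The step from $k$ to $k+1$ partitions is that of~\cite[Lem.~3.7]{DDD}; we include its brief proof. Coloring by the signs of a kernel vector goes back to Seymour's proof that a minimal non-bicolorable hypergraph has at least as many edges as vertices~\cite{Seymour}. The resulting partial assignments are known as balanced linear autarkies (see Kullmann and Zhao~\cite{KullmannZhao}). We combine this argument with the linear dependence between two partitions observed in~\cite[Prop.~3.10]{DDD}.

Section~\ref{sec:prelim} fixes the terminology, Section~\ref{sec:main} contains the proof, and Section~\ref{sec:conclusion} closes with two remarks.

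\section{Preliminaries}\label{sec:prelim}

No negations occur in our formulas. A \emph{clause} over a finite set $V$ of variables is a $3$-element subset of $V$. A collection of clauses is \emph{linear} if $|c\cap c'|\leq1$ for any two distinct members $c,c'$. It is a \emph{matching} if its members are pairwise disjoint, and a \emph{partition} of $V$, or a \emph{perfect matching}, if in addition they cover $V$.

A truth assignment $\beta\colon V\to\{T,F\}$ \emph{nae-satisfies} a clause, or an ordered triple of variables, if it takes both values on it. It nae-satisfies a collection if it nae-satisfies every member. We write $\overline{T}=F$ and $\overline{F}=T$. The assignments $\beta$ and $\overline{\beta}$ nae-satisfy the same clauses; we refer to this fact as \emph{symmetry}.

A collection of clauses over $V$ is the edge set of a $3$-uniform hypergraph on $V$. This hypergraph is \emph{bicolorable} if the collection is nae-satisfiable.

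\subsection{Problem statements}

For a fixed positive integer $k$, we study the following problem, named as in~\cite{DDD}.

\begin{quote}
\prob{k}\\
\textbf{Instance.} A set $V$ of variables and partitions $C_1,\dots,C_k$ of $V$ into clauses, such that no clause belongs to two of the partitions and $\mathcal{C}=C_1\cup\dots\cup C_k$ is linear.\\
\textbf{Question.} Is $\mathcal{C}$ nae-satisfiable?
\end{quote}

The problem is clearly in \np. Our reduction starts from the following problem, in which neither the number of appearances nor the overlaps are restricted.

\begin{quote}
\textsc{Positive NAE-$3$-Sat}$^*$\\
\textbf{Instance.} A list of ordered triples of variables. A variable may be repeated within a triple, and a triple may be repeated in the list.\\
\textbf{Question.} Does some truth assignment nae-satisfy all the triples?
\end{quote}

\begin{thm}[Schaefer~\cite{Schaefer}]\label{thm:schaefer}
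\textsc{Positive NAE-$3$-Sat}$^*$ is \npc.
\end{thm}

\section{Complexity of \prob{k}}\label{sec:main}

We treat $k=4$ in Section~\ref{sub:four}, $k>4$ in Section~\ref{sub:more} and $k\leq3$ in Section~\ref{sub:three}. The dichotomy is assembled in Section~\ref{sub:summary}.

\subsection{Hardness for linear instances with four partitions}\label{sub:four}

Our gadget has the nine variables $s_i,a_i,b_i$, with indices in $\Z_3$, and the ten clauses
\[
G:=\{\{s_0,s_1,s_2\}\}\ \cup\ \{\{s_i,a_j,b_{i+j}\}\mid i,j\in\Z_3\}.
\]
A \emph{row} consists of the three variables with the same letter. The nine clauses $\{s_i,a_j,b_{i+j}\}$ contain one variable from each row. They form a linear collection, because any two of $i$, $j$ and $i+j$ determine the third. Moreover, they split into the three partitions $P_1,P_2,P_3$ listed in~\eqref{eq:partitions}, where $P_t$ collects the clauses with $j-i\equiv t \pmod 3$.

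\begin{lem}\label{lem:gadget}
A truth assignment $\beta$ nae-satisfies $G$ if and only if it nae-satisfies $\{s_0,s_1,s_2\}$ and
\[
\beta(a_0)=\beta(a_1)=\beta(a_2)\neq\beta(b_0)=\beta(b_1)=\beta(b_2).
\]
\end{lem}

\begin{proof}
The condition is sufficient, since every clause other than $\{s_0,s_1,s_2\}$ contains an $a$-variable and a $b$-variable.

Conversely, let $\beta$ nae-satisfy $G$. By symmetry, assume that $a_0$ is true. Choose $i$ and $h$ such that $s_i$ is true and $s_h$ is false. For every $j$, the clauses $\{s_i,a_j,b_{i+j}\}$ and $\{s_h,a_{j+i-h},b_{i+j}\}$ give
\[
a_j\text{ is true}\quad\Longrightarrow\quad b_{i+j}\text{ is false}\quad\Longrightarrow\quad a_{j+i-h}\text{ is true}.
\]
As $i-h\neq0$ generates $\Z_3$, all $a$-variables are true, and hence all $b$-variables are false.
\end{proof}

\begin{thm}\label{thm:four}
\prob{4} is \npc.
\end{thm}

\begin{proof}
Let $(x_1,x_2,x_3),\dots,(x_{3m-2},x_{3m-1},x_{3m})$ be an instance of \textsc{Positive NAE-$3$-Sat}$^*$, where $x_p$ denotes the variable at \emph{position} $p$. By listing every triple twice, we may assume that each variable occupies at least two positions. Let $\sigma(p)$ be the next position after $p$, in cyclic order, that holds the same variable. Then $\sigma$ is a permutation without fixed points, and each of its cycles consists of all positions of one variable.

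For every position $p$, take a copy $G^p$ of $G$ on new variables $s_i^p,a_i^p,b_i^p$, and let $V$ be the set of all these variables. For $t\in\{1,2,3\}$, let $C_t$ be the union of the copies of $P_t$. Let $C_4$ consist of the clauses
\begin{enumerate}[(a)]
\item $\{s_0^p,\,s_1^p,\,s_2^p\}$ for every position $p$;
\item $\{a_1^p,\,a_2^p,\,b_0^{\sigma(p)}\}$ for every position $p$;
\item $\{a_0^p,\,a_0^q,\,a_0^r\}$, $\{b_1^p,\,b_1^q,\,b_1^r\}$ and $\{b_2^p,\,b_2^q,\,b_2^r\}$ for every input triple, where $p,q,r$ are its three positions.
\end{enumerate}
This construction takes polynomial time.

We first check that it yields an instance of our problem. The collections $C_1,C_2,C_3$ are pairwise disjoint partitions of $V$ with a linear union, because this holds within each copy. Since $\sigma$ is a permutation, (a)--(c) use every variable exactly once, so $C_4$ is a partition too. A clause of $C_4$ meets each copy in at most one row; for (b), this is because $\sigma(p)\neq p$. A clause of $C_1\cup C_2\cup C_3$ lies in one copy and has just one variable in each of its rows. Hence two such clauses share at most one variable. Thus the four partitions are pairwise disjoint and their union $\mathcal{C}$ is linear.

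It remains to compare the two instances. The collection $\mathcal{C}$ consists of the gadgets $G^p$ and the clauses (b) and (c). By Lemma~\ref{lem:gadget}, the assignments that nae-satisfy all gadgets are exactly those obtained as follows. For each position $p$, choose a truth value $\gamma(p)$, give the value $\gamma(p)$ to all $a_i^p$ and the value $\overline{\gamma(p)}$ to all $b_i^p$, and assign $s_0^p,s_1^p,s_2^p$ in any non-constant way.

Under such an assignment, the clause (b) for position $p$ receives the values $\gamma(p),\gamma(p),\overline{\gamma(\sigma(p))}$, so it is nae-satisfied if and only if $\gamma(p)=\gamma(\sigma(p))$. Together, the clauses (b) therefore say precisely that $\gamma(p)$ depends only on the variable $x_p$, that is, that $\gamma$ is a truth assignment for the input variables. Each of the three clauses in (c) is nae-satisfied if and only if $\gamma(p),\gamma(q),\gamma(r)$ are not all equal. Hence $\mathcal{C}$ is nae-satisfiable if and only if the input is, and Theorem~\ref{thm:schaefer} completes the proof.
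\end{proof}

\subsection{Hardness for more than four partitions}\label{sub:more}

Further partitions are added by the construction of~\cite[Lem.~3.7]{DDD}.

\begin{lem}\label{lem:lift}
For every $k\geq 1$, an instance with $k$ partitions can be transformed in polynomial time into an instance with $k+1$ partitions that has the same answer.
\end{lem}

\begin{proof}
Given $V$ and $C_1,\dots,C_k$, define partitions of $V\times\{1,2,3\}$ by
\begin{align*}
C'_i&:=\{c\times\{r\}\mid c\in C_i,\ r\in\{1,2,3\}\}\qquad(1\leq i\leq k),\\
C'_{k+1}&:=\{\{x\}\times\{1,2,3\}\mid x\in V\}.
\end{align*}
The first $k$ of them form three variable-disjoint copies of the given formula, and a clause of $C'_{k+1}$ has exactly one variable in each copy. So the new partitions are pairwise disjoint and their union is linear. If the new formula is nae-satisfiable, then so is its first copy. Conversely, if $\beta$ nae-satisfies the given formula, then using $\beta$, $\beta$ and $\overline{\beta}$ on the three copies nae-satisfies the new one.
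\end{proof}

\subsection{Instances with at most three partitions are nae-satisfiable}\label{sub:three}

To allow an induction, we prove the statement for matchings rather than partitions. Linearity is not assumed.

\begin{thm}\label{thm:three}
Let $C_1,C_2,C_3$ be possibly empty matchings of clauses over $V$. Then $C_1\cup C_2\cup C_3$ is nae-satisfiable, and a nae-satisfying assignment can be found in polynomial time.
\end{thm}

\begin{proof}
We use induction on $n=|V|$, the case $n=0$ being trivial. For $n\geq1$, consider the homogeneous system
\begin{equation}\label{eq:system}
\sum_{x\in c}w_x=0\qquad(i\in\{1,2,3\},\ c\in C_i)
\end{equation}
in $n$ rational unknowns $w_x$, $x\in V$. Each matching contributes at most $n/3$ equations, so there are at most $n$ equations. If there are exactly $n$, then every $C_i$ is a partition of $V$, and the equations are dependent: those of $C_1$ and those of $C_2$ both add up to $\sum_{x\in V}w_x=0$. The rank of~\eqref{eq:system} is therefore less than $n$, and there is a solution $w\neq0$.

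Set $x$ true if $w_x>0$ and false if $w_x<0$, and let $V_0:=\{x\in V\mid w_x=0\}$. A clause not contained in $V_0$ has a nonzero weight. Its weights sum to zero, so it has both a positive and a negative weight, and it is nae-satisfied however $V_0$ is assigned. The remaining clauses form three matchings over $V_0$. Since $|V_0|<n$, the induction hypothesis gives an assignment for $V_0$ that nae-satisfies them.

This procedure solves at most $n$ linear systems with coefficients in $\{0,1\}$, so it runs in polynomial time.
\end{proof}

In particular, every union of three partitions of $V$ into clauses is nae-satisfiable. This confirms the conjecture in~\cite[Sect.~5]{DDD} that \textsc{Positive $3$-Disjoint NAE-$3$-Sat-E$3$}, the problem for $k=3$ without linearity, has only yes-instances.

\subsection{Summary: The dichotomy}\label{sub:summary}

\begin{thm}[{Darmann, D\"ocker and Dorn~\cite[Thm.~3.11]{DDD}}]\label{thm:main}
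\prob{k} is \npc\ for every fixed $k\geq4$. For $k\leq3$, every instance is a yes-instance, and so the problem is in \p.
\end{thm}

\begin{proof}
For $k\geq4$, start from Theorem~\ref{thm:four} and apply Lemma~\ref{lem:lift} a constant number of times, namely $k-4$. For $k\leq3$, apply Theorem~\ref{thm:three} with $C_i=\emptyset$ for $i>k$.
\end{proof}

Reading clauses as edges, we recover~\cite[Cor.~3.12]{DDD}, with linearity removed from its second part.

\begin{cor}
For every fixed $k\geq4$, \textsc{Bicolorability} is \npc\ for linear $3$-uniform $k$-regular hypergraphs that are given together with a decomposition into $k$ perfect matchings. Every $3$-uniform hypergraph whose edge set is a union of at most three matchings is bicolorable.
\end{cor}

\section{Conclusion}\label{sec:conclusion}

Both sides of the threshold have a short explanation. Three partitions impose fewer independent equations than there are variables, and the signs of a nonzero solution settle every clause that this solution touches. With four partitions, the first three can be spent on copies of a fixed nine-variable gadget, while the fourth activates the gadgets and carries the input.

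The reduction also has two properties that may be useful in further hardness proofs. It has linear size: $m$ input triples yield at most $54m$ variables and $72m$ clauses, including the initial doubling. Moreover, in the instances it produces, every connected component of $C_1\cup C_2\cup C_3$ is a copy of~\eqref{eq:partitions}, so the problem with four partitions remains \npc\ under this additional restriction.

\end{document}
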